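\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Thit}{T_{hit}}

\begin{document}

\begin{center}
{\bf\LARGE A One-Step Analysis of\\[4pt] Graph-Based Ascent Algorithms}

\vspace*{.25in}

Claude. Autonomous unpublished manuscript

\vspace*{.2in}
\end{center}

\begin{abstract}
We revisit the two Metropolis-Hastings walks that Pydi, Jog, and Loh proposed for maximizing a function on a graph. Their main guarantee bounds the expected time that the graph Laplacian walk needs to reach the maximum of a smooth function. We prove this bound, with its stated constant, by following the one-step equation for hitting times along a shortest path. The proof needs no mixing estimate, fundamental matrix, or stationarity. We also treat the other four theorems of that paper. If every node has a self-loop, we obtain all five exactly as stated. Without loops, the main guarantee and the high-probability bound still hold as stated. The two total variation bounds and the expected hitting time bound for the exponentially-weighted walk are then false, and we give counterexamples and corrected versions.
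\end{abstract}

\section{Introduction}

When a network can be explored only by moving along its edges, a natural way to maximize a function $f$ on its nodes is to run a random walk that favors large values. Pydi, Jog, and Loh~\cite{PJL} introduced two such walks. One targets a density proportional to $e^{\gamma f}$. The other targets a density proportional to $f^2$, and draws its proposals from the low-frequency eigenvectors of the graph Laplacian. Their analysis culminates in the following guarantee for the second walk~\cite[Theorem 5]{PJL}: on a graph of diameter $r$, the time needed to reach the maximum of a positive smooth function satisfies
\begin{equation}\label{EqMain}
\E\Thit \le \frac{(M\|f\|_2^2)^r}{f_{\max}^2 f_{\min}^{2(r-1)}},
\end{equation}
where $M$ measures the smoothness of $f$.

The route to~\eqref{EqMain} in~\cite{PJL} has four stages: a minorization of the $r$-step kernel, an inductive decomposition of its powers, a formula for hitting times in terms of the fundamental matrix, and the summation of a series. Two of these stages have gaps. The minorization needs a walk of \emph{exactly} $r$ steps between any two nodes, and the diameter alone does not supply one. The series is summed with terms $\theta^t$, although the decomposition gives $\theta^{\lfloor t/r\rfloor}$, so a factor of $r$ is missing.

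In this paper, we replace all four stages by one inequality. Let $g(i)$ be the amount by which the expected hitting time from $i$ falls short of the largest expected hitting time. Then, away from the target,
\[
1+g(i)=\sum_{j'} P_{ij'}\,g(j')\ge P_{ij}\,g(j).
\]
Since $g$ vanishes at the worst starting node and equals the quantity of interest at the target, at most $r$ applications give a bound. This proves~\eqref{EqMain} for the unmodified algorithm, for both exactly and approximately smooth functions. The whole proof consists of Lemma~\ref{LemHit}(a), Lemma~\ref{LemDom}, and one display in the proof of Theorem~\ref{ThmMain}.

We also settle the other theorems of~\cite{PJL}, keeping their numbering. The outcome depends on whether a node counts as its own neighbor:
\begin{center}
\small
\begin{tabular}{lll}
\hline
Result in~\cite{PJL} & A loop at every node & No loops\\
\hline
Theorems 1, 4 (total variation) & as stated & false; repaired by holding\\
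Theorem 2 (mean, exponential walk) & as stated & false; true within a factor of $2$\\
Theorem 3 (tail, exponential walk) & as stated & as stated\\
Theorem 5 (mean, Laplacian walk) & as stated & as stated\\
\hline
\end{tabular}
\end{center}

Section~\ref{SecBackground} fixes the setting and reviews earlier work, and Section~\ref{SecAlgorithms} recalls the two walks. The proofs are in Section~\ref{SecTheory} and the counterexamples are in Section~\ref{SecExamples}. Section~\ref{SecDiscussion} closes with some remaining questions.

\paragraph{\textbf{Notation:}} Densities are row vectors and functions are column vectors, so $pu$ is the mean of $u$ under $p$. For densities $\mu$ and $\nu$, we have $\|\mu-\nu\|_{TV}=\max_S\{\mu(S)-\nu(S)\}$. The $i^{\text{th}}$ row of $P^t$ is $P^t_{i*}$, and $e_i$ is the $i^{\text{th}}$ standard basis vector. A subscript on $\Prob$ or $\E$ gives the initial node or distribution.

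\section{Background and Problem Setup}
\label{SecBackground}

Let $G$ be a connected, undirected, unweighted graph of diameter $r$ on a set $V$ of $n\ge2$ nodes. Node $i$ has neighborhood $N(i)$ and degree $d_i=|N(i)|$, and $d_{\max}$ is the largest degree. We allow two conventions: $G$ is \emph{loopless} if $i\notin N(i)$ for all $i$, and \emph{looped} if $i\in N(i)$ for all $i$. A statement that names neither convention holds under both. The extreme values of $f:V\to\mathbb{R}$ are $f_{\min}$ and $f_{\max}$.

\subsection{Local Search Algorithms}

Each algorithm runs a Markov chain $(v_t)$ along the edges of $G$ and records the best node seen. It succeeds at time $\Thit=\min\{t\ge0:f(v_t)=f_{\max}\}$. The initial node is uniform in~\cite{PJL}; our upper bounds hold for every initial distribution.

Several earlier arguments are close to ours. The usual elementary bound on a hitting time cuts time into blocks of length $r$ and asks the walk to follow a shortest path within one block; see Akshay et al.~\cite{ABM} for a recent instance. Applied with the edge estimates of~\cite{PJL}, it gives $r$ times the bound~\eqref{EqMain}. The geometric sum in our Lemma~\ref{LemHit} is familiar as the mean waiting time for a run of successes~\cite[Chapter XIII]{Feller}, and our proof of Theorem~\ref{ThmTail} uses the standard device of a pattern that cannot overlap itself. Propagating a bound on a nonnegative function from neighbor to neighbor is the usual proof of the local Harnack inequality on a graph. Lemma~\ref{LemMix} is the classical contraction argument of Markov and Doeblin (see~\cite{Seneta}), which we use in place of the matrix decomposition that~\cite{PJL} takes from~\cite[Theorem 4.9]{LP}. Hitting time bounds of a different form, which rely on reversibility, were obtained for Metropolis chains by Nonaka et al.~\cite{NOSY} and by Skachkov and Dorn~\cite{SD}. Our proofs invoke none of these results.

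\subsection{Metropolis-Hastings Algorithm}

Let $p$ be a positive density on $V$, with $\delta=\min_i p_i$ and $\Delta=\max_i p_i$. A proposal matrix $Q$ determines the Metropolis-Hastings kernel
\begin{equation}\label{EqMH}
P_{ij}=p_j\min\left(\frac{Q_{ij}}{p_j},\frac{Q_{ji}}{p_i}\right)\quad(j\ne i),
\qquad
P_{ii}=1-\sum_{j\ne i}P_{ij}\ \ge\ Q_{ii}.
\end{equation}
The product $p_iP_{ij}$ is symmetric in $i$ and $j$, so $pP=p$. Following the envelope condition of~\cite{PJL}, we say that a stochastic matrix $R$ has \emph{envelope $K$}, where $K>0$, if
\[
R_{ij}\ge p_j/K\qquad\text{for all } i\in V \text{ and } j\in N(i).
\]
By~\eqref{EqMH}, if $Q$ has envelope $K$, then so does $P$.

\subsection{Smooth Graph Functions}

Let the columns of $U_k\in\mathbb{R}^{n\times k}$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of the Laplacian $D-W$, where $D$ and $W$ are the degree and adjacency matrices. Adding loops changes neither the Laplacian nor the diameter.

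\begin{definition}
Let $\epsilon\ge0$ and $f_{ks}=U_kU_k^Tf$. We call $f$ \emph{$\epsilon$-approximately $k$-smooth} if $|f(i)-f_{ks}(i)|\le\epsilon\|f_{ks}\|_2$ for every $i$. The associated constant is
\[
M=k+2k\sqrt n\,\epsilon+n\epsilon^2.
\]
\end{definition}

The case $\epsilon=0$ is exact $k$-smoothness, with $M=k$, so we can treat both classes of~\cite{PJL} together.

\section{Algorithms}
\label{SecAlgorithms}

Both walks use the kernel~\eqref{EqMH}, so it suffices to specify $p$ and $Q$. In each case $Q_{ij}=0$ for $j\notin N(i)$.

\subsection{Exponentially-Weighted Walk}

For a parameter $\gamma\ge0$, take $p_i\propto e^{\gamma f(i)}$ and $Q_{ij}=1/d_i$ for $j\in N(i)$. The function $f$ is arbitrary.

\subsection{Graph Laplacian Walk}

For a nowhere-vanishing, $\epsilon$-approximately $k$-smooth function $f$, take
\[
p_i=\frac{f(i)^2}{\|f\|_2^2},\qquad
Q_{ij}=\frac{c_j}{\sum_{l\in N(i)}c_l}\quad (j\in N(i)),\qquad
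\text{where } c_j=\left(\|U_k^Te_j\|_2+\epsilon\right)^2.
\]
As in~\cite[Section 3.3]{PJL}, this walk is used to maximize positive functions, for which $f$ and $p$ have the same maximizers.

\section{Theoretical Analysis}
\label{SecTheory}

We begin with two lemmas that serve both walks. In each proof, we subtract a function from its maximum and use the fact that the difference is nonnegative.

\begin{lemma}[Convergence from an envelope]\label{LemMix}
If $G$ is looped, $P$ has envelope $K$, and $pP=p$, then for all $i\in V$ and integers $t\ge0$,
\[
\|P^t_{i*}-p\|_{TV}\le(1-\alpha)^{\lfloor t/r\rfloor},\qquad\text{where }\alpha=\delta^{r-1}/K^r.
\]
\end{lemma}

\begin{proof}
Padding a shortest path with loops until it has $r$ steps gives
\begin{equation}\label{EqMinor}
P^r_{ij}\ge\alpha p_j\qquad\text{for all } i,j,
\end{equation}
and in particular $\alpha\le1$. If $pu=0$ and $m=\max u$, then
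\[
m-P^ru=P^r(m-u)\ge\alpha\,p(m-u)=\alpha m.
\]
Thus $\max P^ru\le(1-\alpha)\max u$, and $P^ru$ again has mean zero. For any $S\subseteq V$, apply this $\lfloor t/r\rfloor$ times, starting from $u=P^{\,t\bmod r}(\mathbf{1}_S-p(S))\le1$.
\end{proof}

\begin{lemma}[Hitting time from an envelope]\label{LemHit}
Let $P$ be any stochastic matrix with envelope $K$, and put $A=K/\delta$. Let $T_z$ be the hitting time of a node $z$ with $p_z=\Delta$, and let $H=\max_i\E_iT_z$.
\begin{enumerate}
\item[(a)] We have $H\le\frac K\Delta\left(1+A+\dots+A^{r-1}\right)$.
\item[(b)] If $G$ is looped, then $H\le\frac K\Delta A^{r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The chain is finite and irreducible, so $H<\infty$. Put $g(i)=H-\E_iT_z\ge0$. For $i\ne z$, conditioning on the first step gives
\begin{equation}\label{EqStep}
1+g(i)=\sum_{j'}P_{ij'}\,g(j')\ge\frac{p_j}{K}\,g(j)\qquad\text{for every } j\in N(i).
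\end{equation}
Take a shortest path $x_0,\dots,x_\ell=z$ from a node with $g(x_0)=0$, so that $1\le\ell\le r$. By~\eqref{EqStep}, we have $g(x_{m+1})\le A\,(1+g(x_m))$ along the path, and on its last edge,
\[
H=g(z)\le\frac K\Delta\left(1+g(x_{\ell-1})\right)\le\frac K\Delta\left(1+A+\dots+A^{\ell-1}\right).
\]

(b) Note that $A\ge1$, since transition probabilities are at most $1$. Keeping the diagonal term $P_{ii}\,g(i)\ge g(i)/A$ in~\eqref{EqStep} as well gives
\[
g(x_{m+1})\le \frac{K}{p_{x_{m+1}}}\,y_m,\qquad\text{where } y_m=1+(1-1/A)\,g(x_m)\ge1.
\]
Hence $y_{m+1}\le1+(A-1)y_m\le Ay_m$. As $y_0=1$, we get $H\le\frac K\Delta y_{\ell-1}\le\frac K\Delta A^{r-1}$.
\end{proof}

In the hitting time results below, $z$ is a maximizer of $f$, so that $p_z=\Delta$ and $\Thit\le T_z$.

\subsection{Exponentially-Weighted Walk}

Since $1/d_i\ge p_j/(d_{\max}\Delta)$, this walk has envelope $K=d_{\max}\Delta$. Accordingly, set
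\[
A=d_{\max}\,e^{\gamma(f_{\max}-f_{\min})},\qquad
t^\star=\frac K\Delta A^{r-1}=d_{\max}^r\,e^{\gamma(r-1)(f_{\max}-f_{\min})}.
\]

\subsubsection{Convergence}

\begin{theorem}[Convergence of the exponential walk]\label{ThmExpMix}
If $G$ is looped, then for all $i$ and $t$,
\begin{equation}\label{EqExpMix}
\|P^t_{i*}-p\|_{TV}\le\left(1-\frac{\delta^{r-1}}{(d_{\max}\Delta)^r}\right)^{\lfloor t/r\rfloor}.
\end{equation}
If $G$ is loopless, the bound holds for $\tilde P=(d_{\max}P+I)/(d_{\max}+1)$, with $d_{\max}+1$ in place of $d_{\max}$.
\end{theorem}

\begin{proof}
Both claims are instances of Lemma~\ref{LemMix}. For the second, $\tilde P$ has envelope $(d_{\max}+1)\Delta$ on the looped version of $G$.
\end{proof}

Note that $\tilde P^t$ describes the original walk observed after an independent, binomially distributed number of steps.

\subsubsection{Results on Hitting Times}

\begin{theorem}[Expected hitting time]\label{ThmExpHit}
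If $G$ is looped, then $\E\Thit\le t^\star$. If $G$ is loopless, then
\[
\E\Thit\le t^\star\left(1+A^{-1}+\dots+A^{-(r-1)}\right)\le2t^\star.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{LemHit}. For the last inequality, either $r=1$ or $A\ge d_{\max}\ge2$.
\end{proof}

The tail bound of~\cite{PJL} was deduced from $\E\Thit\le t^\star$, which can fail without loops. The tail bound is nevertheless always true. It is not needed for the main theorem.

\begin{theorem}[High-probability bound]\label{ThmTail}
For every initial distribution $\mu$ and all $s,t>0$,
\begin{equation}\label{EqTail}
\Prob_\mu[\Thit>t]\le(t^\star/s)^{\lfloor t/s\rfloor}.
\end{equation}
\end{theorem}

\begin{proof}
By the Markov property at multiples of $\lfloor s\rfloor$, it suffices to show that $\Prob_i[T_z>s]\le t^\star/s$ for all $i$. If $G$ is looped or $r=1$, this follows from Lemma~\ref{LemHit} and Markov's inequality.

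Otherwise $A\ge d_{\max}\ge2$. For each $j\ne z$, fix a neighbor $\sigma(j)$ closer to $z$. Generate the walk from independent uniform variables $\xi_1,\xi_2,\ldots$ on $[0,1]$, so that step $m$ leads from $j$ to $\sigma(j)$ whenever $\xi_m\le P_{j\sigma(j)}$. Set $\xi_0=1$, and for $m\ge r$ define
\[
E_m=\left\{\xi_{m-r}>1/2;\ \ \xi_{m-r+1},\dots,\xi_{m-1}\le1/A;\ \ \xi_m\le1/d_{\max}\right\}.
\]
We have $P_{j\sigma(j)}\ge1/A$ always, and $P_{jz}\ge1/d_{\max}$ for $j\in N(z)$. Hence $E_m$ implies $T_z\le m$. Also, $\Prob[E_m]\ge q:=1/(2t^\star)$.

Let $F_m$ be the event that no $E_l$ with $r\le l\le m$ occurs. The condition on $\xi_{m-r}$ makes $E_m$ disjoint from $E_l$ for $m-r\le l<m$, and $E_m$ is independent of $F_{m-r-1}$. For $m\ge r$, it follows that
\[
\Prob[F_{m-1}]-\Prob[F_m]=\Prob[E_m]\,\Prob[F_{m-r-1}]\ge q\,\Prob[F_{m-1}].
\]
Thus $\Prob[F_m]\le e^{-q(m-r+1)}$ for all $m\ge0$. Take $m=\lfloor s\rfloor$. Since $qr\le r/2^{r+1}\le1/4$ and $e^{-x}\le1/(ex)$ for $x>0$,
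\[
\Prob_i[T_z>s]\le e^{qr}e^{-qs}\le2e^{-3/4}\,t^\star/s<t^\star/s.\qedhere
\]
\end{proof}

\subsection{Graph Laplacian Walk}

We first compute the envelope. The Cauchy-Schwarz step is that of~\cite[Lemmas 1 and 2]{PJL}. What we add is that a node without a loop is absent from its own normalizing sum. The resulting saving of $\delta$ will absorb all the lower-order terms in Lemma~\ref{LemHit}(a).

\begin{lemma}[Envelope for smooth functions]\label{LemDom}
The Laplacian walk has envelope $M$. If $G$ is loopless, it has envelope $M-\delta$.
\end{lemma}

\begin{proof}
Since $f_{ks}(i)=\langle U_k^Te_i,U_k^Tf\rangle$ and $\|U_k^Tf\|_2=\|f_{ks}\|_2\le\|f\|_2$, we have
\[
|f(i)|\le\left(\|U_k^Te_i\|_2+\epsilon\right)\|f\|_2,\qquad\text{that is,}\qquad p_i\le c_i.
\]
Since $\sum_i\|U_k^Te_i\|_2^2=k$, the triangle inequality gives $\sum_ic_i\le(\sqrt k+\epsilon\sqrt n)^2\le M$. So the numerator of $Q_{ij}$ is at least $p_j$ and its denominator is at most $M$. If $i\notin N(i)$, the denominator is at most $M-c_i\le M-\delta$.
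\end{proof}

\subsubsection{Convergence}

\begin{theorem}[Convergence of the Laplacian walk]\label{ThmLapMix}
If $G$ is looped, then for all $i$ and $t$,
\begin{equation}\label{EqLapMix}
\|P^t_{i*}-p\|_{TV}\le\left(1-\frac{\delta^{r-1}}{M^r}\right)^{\lfloor t/r\rfloor}.
\end{equation}
If $G$ is loopless and $r\ge2$, the same bound holds for $\tilde P=(1-\delta/M)P+(\delta/M)I$.
\end{theorem}

\begin{proof}
The first claim combines Lemmas~\ref{LemMix} and~\ref{LemDom}. For the second, Lemma~\ref{LemDom} gives $\tilde P_{ij}\ge p_j/M$ on edges, and $\tilde P_{ii}\ge\delta/M$. As $r\ge2$, any two nodes, equal or not, are joined by a walk of between $1$ and $r$ edges. Preceding this walk by holding steps gives~\eqref{EqMinor} for $\tilde P$ with $K=M$, and the rest of the proof of Lemma~\ref{LemMix} is unchanged.
\end{proof}

\subsubsection{Results on Hitting Times}

We now obtain the main theorem, under either convention and with no change to the walk.

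\begin{theorem}[Expected hitting time]\label{ThmMain}
Let $f$ be positive and $\epsilon$-approximately $k$-smooth, where $\epsilon\ge0$. From every initial distribution, the Laplacian walk satisfies
\[
\E\Thit\le\frac{M^r}{\Delta\,\delta^{r-1}}=\frac{(M\|f\|_2^2)^r}{f_{\max}^2f_{\min}^{2(r-1)}}.
\]
\end{theorem}

\begin{proof}
If $G$ is loopless, apply Lemma~\ref{LemHit}(a) with $K=M-\delta$, and then the binomial theorem:
\[
\E\Thit\le\frac{M-\delta}{\Delta}\sum_{m=0}^{r-1}\left(\frac M\delta-1\right)^m\le\frac M\Delta\left(\frac M\delta\right)^{r-1}.
\]
If $G$ is looped, apply Lemma~\ref{LemHit}(b) with $K=M$.
\end{proof}

Because this holds from every initial node, the first paragraph of the proof of Theorem~\ref{ThmTail} also gives~\eqref{EqTail} for the Laplacian walk, with $t^\star$ equal to the right side of~\eqref{EqMain}.

\section{Examples}
\label{SecExamples}

The following exact computations show that Theorems 1, 2, and 4 of~\cite{PJL} cannot hold as stated on loopless graphs.

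Take $f\equiv1$, $k=1$, and $\epsilon=0$ on a regular graph, so that both algorithms are the simple random walk and $p$ is uniform. On the triangle, the distance from $p$ after one step is $1/3$, whereas the right sides of~\eqref{EqExpMix} and~\eqref{EqLapMix} are $-1/2$ and $0$. Assuming aperiodicity is therefore not enough. On the four-cycle, the distance is at least $1/2$ at all times, so no change of constants is enough either.

Next, take the Petersen graph, where $d_{\max}=3$ and $r=2$. Let $f$ have a unique maximizer $z$, and let $\gamma=0$, so that $t^\star=9$. The expected hitting times $h_1$ and $h_2$ from the three nodes at distance $1$ and the six nodes at distance $2$ satisfy
\[
h_1=1+\tfrac23h_2,\qquad h_2=1+\tfrac13h_1+\tfrac23h_2.
\]
Hence $h_1=9$ and $h_2=12$, and a uniform start gives $\E\Thit=9.9>t^\star$. By continuity, the failure persists for small $\gamma>0$. The corrected bound in Theorem~\ref{ThmExpHit} is $9(1+\frac13)=12$, which $h_2$ attains.

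\section{Discussion}
\label{SecDiscussion}

We have shown that the hitting time guarantee of~\cite{PJL} follows from the one-step equation along a single path. Separating it from convergence to stationarity shortens the proof, makes periodicity irrelevant, and avoids the extra factor of $r$. For the total variation bounds the gain is smaller: the proof is a compact form of a classical argument, and our contribution is to identify the holding assumption that it needs.

Lemma~\ref{LemHit} allows every step off the chosen path to lead to the worst node of the graph, which is why its bounds are exponential in $r$. Moreover, Lemma~\ref{LemDom} uses only the orthonormality of the columns of $U_k$. It would be interesting to know how much can be gained from the fact that these columns are low-frequency eigenvectors, and whether this accounts for the performance of the Laplacian walk in the simulations of~\cite{PJL}.

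\end{document}
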